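# Decentralized Lipschitz Convex Optimization with Any Unbiased Nonnegative Edge Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge sampling replaces the combination matrix $A$ of a decentralized method by sparse random matrices with mean $A$. Existing rates deteriorate as the sampling variance grows. We show that for Lipschitz convex problems no variance bound is needed, provided the sampled weights are nonnegative and nodes take their local step before combining. The sampler may be correlated across nodes, may depend on the iterates, and need not produce consensus. On every strongly connected directed network and in every norm, dual averaging has expected error $O(RL\sqrt{\tau/T})$ on average over the nodes. Here $\tau$ is the Cesàro mixing time of $A$, and nodes are weighted by the stationary law of $A$. For the Euclidean version of the method the bound holds at every node. For constant step sizes and $T\ge10\tau$, we prove a matching worst-node lower bound for that version on every network and for every such sampler. Its sampled and unsampled forms therefore have the same worst-case error up to universal constants.

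## 1 Introduction

In decentralized optimization, $n$ nodes minimize an average of local functions by alternating local steps with weighted averages over their neighbors. The weights form a combination matrix $A$. A dense matrix spreads information quickly but requires many messages per round.

Zhang, Li and Zhao [2019] proposed to keep the benefit of a dense matrix by drawing a sparse unbiased estimate of it in each round. Their bound worsens with the variance of the estimate, and they choose the sampling rate by balancing this loss against the messages saved. In their experiments, however, the sampled method follows the unsampled one closely, round by round. This leaves a basic question: how much does unbiased sampling really slow down optimization?

In this paper we answer the question for Lipschitz convex functions and nonnegative weights, when each node adapts before it combines. All errors are in expectation.

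- **The variance does not enter the rate.** Every unbiased sampler achieves node-averaged error $O(RL\sqrt{\tau/T})$ in every norm, where $\tau$ depends on $A$ alone (Theorem 1).
- **The rate is exact.** In the Euclidean version, the worst-node error with the best constant step size is $\Theta(RL\sqrt{\tau/T})$ for every network, every unbiased sampler and every $T\ge10\tau$ (Theorem 2). This compares the actual performance of the sampled and unsampled methods.
- **The sparsest sampler loses at most a constant.** It uses each directed edge with probability equal to its weight, so a node receives at most one message per round (Corollary 3).

The usual analysis first shows that the iterates of different nodes are close. That route is unavailable here, since the sampled matrices may be permutations, which average nothing. We show instead that the *time-averaged distributions* of the iterates are close. Whenever a node averages distant vectors, the potential of the method drops by an extra amount, and this drop pays for the change in distribution.

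| Method | Combination matrices | Network factor $N$ |
|---|---|---|
| DDA [Duchi *et al.*, 2012a] | fixed, doubly stochastic | $\log^2(Tn)/(1-\sigma_2(A))$ |
| Random DDA [Duchi *et al.*, 2012a] | i.i.d., doubly stochastic | $\log^2(Tn)/(1-\lambda_2(\mathbb E B^\top B))$ |
| DDA-ES [Zhang *et al.*, 2019] | independent edges, signed diagonal | $\log^2(Tn)/(1-\kappa(z))$ |
| This paper | stochastic, conditional mean $A$ | $\tau$ |

Table 1: Error bounds of the form $O(RL\sqrt{N/T})$. The second and third hold with high probability. Ours holds in expectation, for Algorithm 1.

**Related Works:** Rates on random networks usually assume that disagreement contracts in mean square [Duchi *et al.*, 2012a; Koloskova *et al.*, 2020]. Matrices that are column-stochastic only in expectation appear in the asymptotic results of Morral *et al.* [2017] and Aghajan and Touri [2023], under conditions that force consensus. Sampling does affect the speed of consensus itself [Chatterjee *et al.*, 2022; Caputo *et al.*, 2023; Gerencsér and Kornyik, 2023].

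Random-walk methods never average [Johansson *et al.*, 2009]. Their rates in terms of mixing times [Duchi *et al.*, 2012b] are the closest precedent for Theorem 1. They correspond to samplers with entries in $\{0,1\}$, and we borrow from them the comparison with a delayed iterate. Hendrikx [2023] connects token and gossip methods for smooth strongly convex problems. Our proof also uses the backward walk familiar from averaging processes [Aldous and Lanoue, 2012] and the decrease of convex potentials under averaging [Touri and Nedić, 2014].

Our lower bound concerns the method studied here. Accelerated methods can communicate less [Scaman *et al.*, 2018; Nabli and Oyallon, 2023].

**Notations:** A matrix is *stochastic* if it is nonnegative and its rows sum to one. For $v\in\mathbb R^n$, let $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. For a matrix $M$ with equal row sums, let
$$\|M\|_o=\tfrac12\max_{i,j}\|M_{i,\cdot}-M_{j,\cdot}\|_1 .$$
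This is Dobrushin's coefficient, the operator norm induced by $\operatorname{osc}$ on $\mathbb R^n$ modulo constant vectors. We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants.

## 2 Decentralized Optimization with Unbiased Sampling

### 2.1 Standard Distributed Dual Averaging (DDA)

Node $i$ holds a function $f_i$ on a closed convex set $\Omega\subseteq\mathbb R^d$ and gives weight $a_{i,j}$ to node $j$.

**Assumption 1.** *Network: $A$ is stochastic and irreducible, with stationary law $\pi$.*

Neither symmetry nor aperiodicity is required. The objective is
$$f(w)=\sum_{i=1}^n\pi_if_i(w),\qquad w\in\Omega, \tag{1}$$
which is the usual uniform average when $A$ is doubly stochastic.

**Assumption 2.** *Functions: each $f_i$ is convex and $L$-Lipschitz on $\Omega$, the subgradients used have dual norm at most $L$, and $f$ has a minimizer $w^*$.*

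The network enters through its *Cesàro mixing time*
$$\tau=\min\Big\{t\ge1:\ \Big\|\frac1t\sum_{s=1}^tA^s\Big\|_o\le\frac12\Big\}. \tag{2}$$
This classical quantity [Aldous *et al.*, 1997] is finite under Assumption 1. If $\|A^t\|_o\le1/2$, then submultiplicativity gives $\tau\le4t$. In particular, $\tau=O(\log n/(1-\sigma_2(A)))$ for doubly stochastic $A$ with $n\ge2$.

Let $\psi$ be closed and 1-strongly convex on $\Omega$. Put $\psi^*(x)=\max_{w\in\Omega}\{\langle x,w\rangle-\psi(w)\}$, and let $P(x)$ be the maximizer. We measure distances by the Fenchel coupling [Mertikopoulos and Sandholm, 2016]
$$F(x,w)=\psi^*(x)-\langle x,w\rangle+\psi(w). \tag{3}$$
With a constant step size $\eta$, standard DDA updates $x_i\leftarrow\sum_ja_{i,j}x_j-\eta g_i$, where $g_i\in\partial f_i(P(x_i))$.

### 2.2 Dual Averaging with an Arbitrary Unbiased Sampler

In round $t$ we replace $A$ by a random matrix $B_t=(b^t_{i,j})$, and we use the adapt-then-combine order [Sayed, 2014].

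> **Algorithm 1**
>
> **Input:** initial vectors $x_i^0$, step size $\eta>0$, horizon $T\ge2$.
>
> **For** $t=0,\dots,T-1$, at each node $i$:
> 1. Set $w_i^t=P(x_i^t)$ and take $g_i^t\in\partial f_i(w_i^t)$.
> 2. Adapt: $y_i^t=x_i^t-\eta g_i^t$.
> 3. Combine with the sampled weights: $x_i^{t+1}=\sum_jb_{i,j}^ty_j^t$.
>
> **Output:** $\hat w_i=\frac1T\sum_{t<T}w_i^t$.

In the *Euclidean version*, the norm is Euclidean, $\psi=\frac12\|\cdot\|^2$, the initial vectors lie in $\Omega$, and $y_i^t$ is projected onto $\Omega$ after step 2. Then $w_i^t=x_i^t$ and $F(x_i^t,w)=\frac12\|x_i^t-w\|^2$. This is the distributed projected subgradient method [Ram *et al.*, 2010]. For $\Omega=\mathbb R^d$ the projection does nothing.

Let $\mathcal F_t$ be the whole history just before $B_t$ is drawn.

**Assumption 3.** *Sampler: $B_t$ is stochastic and $\mathbb E[B_t\mid\mathcal F_t]=A$.*

**Remark:** Subject to this assumption, an adversary who knows all functions and iterates may choose the distribution of $B_t$. Nonnegativity forces $b_{i,j}^t=0$ whenever $a_{i,j}=0$, so only network edges are used. The unsampled method is the case $B_t=A$.

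The sampler of Zhang *et al.* [2019] keeps an edge with probability $a_{i,j}/(a_{i,j}+z)$ and gives it weight $a_{i,j}+z$. It satisfies Assumption 3 only when its self-weights cannot become negative; see Section 4.3.

### 2.3 Node-Wise Implementation

The following samplers satisfy Assumption 3.

- **Copying.** Node $i$ draws one index $j$ with probability $a_{i,j}$ and copies $y_j^t$.
- **Several draws.** Node $i$ draws $k$ such indices and averages their vectors.
- **Permuting.** If $A$ is doubly stochastic, the nodes use shared randomness to draw a permutation from a Birkhoff decomposition of $A$. Each node sends and receives at most one vector.

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 1.** *Let Assumptions 1–3 hold, and let the possibly random initial vectors satisfy $\sum_i\pi_i\mathbb EF(x_i^0,w^*)\le R^2$. Both versions of Algorithm 1 satisfy*
$$\sum_i\pi_i\,\mathbb E\big[f(\hat w_i)-f(w^*)\big]\le\frac{6R^2}{\eta T}+160\,\eta L^2\tau. \tag{4}$$
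*For $\eta=R/(5L\sqrt{\tau T})$, the right side is $62RL\sqrt{\tau/T}$.*

**Proof:** See Supplementary Material A.

For $x_i^0=0$ and $\psi\ge0$, the usual condition $\psi(w^*)\le R^2$ suffices. With a common deterministic start, this step size and $T\ge\tau$, a further $\tau\lceil\log_2(T/\tau)\rceil$ combination rounds give every node expected error at most $64RL\sqrt{\tau/T}$ (Section A.4).

### 3.2 Convergence Comparison

To compare actual errors, fix $A$ and a sampler, and consider the Euclidean version. Let $\mathrm{Err}(T,\eta)$ be the supremum of
$$\max_i\mathbb E\big[f(\hat w_i)-f(w^*)\big]$$
over all dimensions, sets $\Omega$, functions satisfying Assumption 2, and common deterministic starts with $\frac12\|x^0-w^*\|^2\le R^2$.

**Theorem 2.** *Under Assumptions 1 and 3, for every $\eta>0$ and $T\ge10\tau$,*
$$c\le\frac{\mathrm{Err}(T,\eta)}{\min\{RL,\ R^2/(\eta T)\}+\eta L^2\tau}\le C. \tag{5}$$
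*Consequently $\inf_\eta\mathrm{Err}(T,\eta)=\Theta(RL\sqrt{\tau/T})$. The lower bound already holds for $\Omega=\mathbb R$.*

**Proof:** See Supplementary Material B.

The constants depend on neither the network nor the sampler. Thus, at every constant step size, sampling changes the worst-case error by at most a universal factor in either direction.

### 3.3 Acceleration with the Optimal Sampling Rate

We count one message for each pair $i\ne j$ with $b^t_{i,j}>0$. Let $n\ge2$, and let $m_A$ be the number of positive off-diagonal entries of $A$.

**Corollary 3.** *Every sampler satisfying Assumption 3 sends at least $n-\operatorname{tr}A$ messages per round in expectation, and copying attains this value. In the setting of Theorem 2, copying matches the unsampled error up to a universal constant while dividing expected communication by $m_A/(n-\operatorname{tr}A)\ge m_A/n$.*

**Proof:** Since $0\le b_{i,j}^t\le1$, we have $\Pr(b_{i,j}^t>0)\ge a_{i,j}$, with equality for copying. Sum over $i\neq j$ and apply Theorem 2. ∎

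### 3.4 Changing Networks, Online Losses and Strong Convexity

**Theorem 4.** *Let $B_t$ be stochastic with $\mathbb E[B_t\mid\mathcal F_t]=A_t$. Assume that the $A_t$ are deterministic, share a stationary law $\pi>0$, and satisfy $\|A_{t+\ell-1}\cdots A_t\|_o\le1/2$ for all $t$. In round $t$, use convex $L$-Lipschitz losses $f_i^t$, fixed in advance, with subgradients bounded by $L$. Put $f^t=\sum_i\pi_if_i^t$. From a common deterministic start $x^0$, Algorithm 1 satisfies, for every $w\in\Omega$,*
$$\sum_{t<T}\sum_i\pi_i\,\mathbb E\big[f^t(w_i^t)-f^t(w)\big]\le\frac{F(x^0,w)}\eta+32\,\eta L^2\ell T.$$

**Corollary 5.** *Let Assumptions 1–3 hold in the Euclidean version, and suppose that $f(w)-f(w^*)\ge\frac\mu2\|w-w^*\|^2$ on $\Omega$. Restarting each node from its own output gives $\pi$-averaged expected error $\epsilon$ in $O(L^2\tau/(\mu\epsilon))$ rounds.*

**Proof:** See Supplementary Material C for both statements.

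## 4 Examples

### 4.1 Three Networks

**Complete network.** For $A=\mathbf1\mathbf1^\top/n$ we have $\tau=1$. Under uniformly random permutations, $\mathbb EB_t^\top B_t=I$, so bounds based on mean-square contraction are vacuous. Theorem 2 gives the rate $\Theta(RL/\sqrt T)$ for this and every other sampler satisfying Assumption 3.

**Lazy directed cycle.** Let $a_{i,i}=a_{i,i+1}=1/2$, so that $1-\sigma_2(A)=\Theta(n^{-2})$. A walk reaches any node in expected time at most $2n$. Coupling two walks by a time shift therefore gives $\|\sum_{s\le t}A^s\|_o\le2n$, and so $\tau\le4n$. Disjointness of supports gives $\tau\ge\lfloor n/2\rfloor$. The rate in Theorem 2 is $\Theta(RL\sqrt{n/T})$, whereas the spectral bound is $\tilde O(RLn/\sqrt T)$. This is a polynomial improvement even without sampling.

**Expanders.** For the lazy walk on a regular expander of bounded degree, the spectral gap and the diameter give $\tau=\Theta(\log n)$. The worst node thus loses a factor $\sqrt{\log n}$ although the gap is constant.

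### 4.2 The Order of the Two Phases

The order used in Algorithm 1 matters when self-weights can vanish.

**Proposition 6.** *Consider the standard DDA order of Section 2.1, with $B_t$ in place of $A$, a common start, and local averages as outputs.*

*(a) Under the hypotheses of Theorem 1, if always $b_{i,i}^t\ge\alpha>0$, the $\pi$-averaged expected error is at most $C\big(R^2/(\eta T)+\eta L^2(\tau+1/\alpha)\big)$.*

*(b) Let $n=2$, and let the $B_t$ be independent and uniform on the two permutation matrices, so that $\tau=1$. For all large $T$ and every $\eta$, some instance with $\Omega=\mathbb R$ and $\psi(w)=w^2/2$ has node-averaged expected error at least $cRLT^{-1/4}$.*

**Proof:** See Supplementary Material D.

By part (a), the improvement on the lazy directed cycle also holds, on average over nodes, for standard DDA.

### 4.3 Negative Weights

Take $n=2$, all $a_{i,j}=1/2$, and the sampler of Zhang *et al.* [2019]. Their parameter is $\kappa(z)=2z$, so their bound diverges as $z\uparrow1/2$. For $z\le1/2$ the weights are nonnegative, and Theorem 2 shows that Algorithm 1 keeps its rate uniformly up to and including $z=1/2$. Beyond this value a self-weight can be negative, and the conclusion fails.

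**Proposition 7.** *In this example, fix $z>1/2$. For all large $T$ and every $\eta$, Algorithm 1 has node-averaged expected error at least $RL/2$ on some instance with $\Omega=\mathbb R$ and $\psi(w)=w^2/2$.*

**Proof:** See Supplementary Material D.

## 5 Conclusion

For Lipschitz convex problems, adapt-then-combine methods with nonnegative weights have a rate that depends only on the mean combination matrix. In the Euclidean version with a constant step size and $T\ge10\tau$, its Cesàro mixing time determines the worst-case error up to universal constants. Unbiased sampling can then be pushed to one incoming message per node per round. Our results do not cover high-probability bounds, nonconvex objectives, or the faster rates available for smooth problems.

## References

[Aghajan and Touri, 2023] A. Aghajan and B. Touri. Distributed optimization over dependent random networks. *IEEE Trans. Automatic Control*.

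[Aldous and Lanoue, 2012] D. Aldous and D. Lanoue. A lecture on the averaging process. *Probability Surveys*.

[Aldous *et al.*, 1997] D. Aldous, L. Lovász, and P. Winkler. Mixing times for uniformly ergodic Markov chains. *Stochastic Processes and their Applications*.

[Caputo *et al.*, 2023] P. Caputo, M. Quattropani, and F. Sau. Cutoff for the averaging process on the hypercube and complete bipartite graphs. *Electronic Journal of Probability*.

[Chatterjee *et al.*, 2022] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang. A phase transition for repeated averages. *Annals of Probability*.

[Duchi *et al.*, 2012a] J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automatic Control*.

[Duchi *et al.*, 2012b] J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM J. Optimization*.

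[Gerencsér and Kornyik, 2023] B. Gerencsér and M. Kornyik. Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms. arXiv:2307.06157.

[Hazan and Kale, 2014] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*.

[Hendrikx, 2023] H. Hendrikx. A principled framework for the design and analysis of token algorithms. *AISTATS*.

[Johansson *et al.*, 2009] B. Johansson, M. Rabi, and M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM J. Optimization*.

[Koloskova *et al.*, 2020] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.

[Mertikopoulos and Sandholm, 2016] P. Mertikopoulos and W. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research*.

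[Morral *et al.*, 2017] G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks. *IEEE Trans. Signal Processing*.

[Nabli and Oyallon, 2023] A. Nabli and E. Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. *ICML*.

[Nesterov, 2009] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*.

[Ram *et al.*, 2010] S. S. Ram, A. Nedić, and V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. *J. Optimization Theory and Applications*.

[Sayed, 2014] A. H. Sayed. Adaptation, learning, and optimization over networks. *Foundations and Trends in Machine Learning*.

[Scaman *et al.*, 2018] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.

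[Touri and Nedić, 2014] B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automatic Control*.

[Zhang *et al.*, 2019] C. Zhang, Q. Li, and P. Zhao. Decentralized optimization with edge sampling. *IJCAI*.

## Supplementary Material

### A Proof of Theorem 1

Continue the run forever, using $B_t=A$ after the horizon.

#### A.1 Progress and dissipation

Strong convexity of $\psi$ gives, for $w\in\Omega$,
$$F(x,w)\ge\tfrac12\|P(x)-w\|^2,\qquad F(x,P(x))=0. \tag{6}$$
It also makes $P=\nabla\psi^*$ 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ [Nesterov, 2009]. Hence
$$F(x+e,w)\le F(x,w)+\langle e,P(x)-w\rangle+\tfrac12\|e\|_*^2. \tag{7}$$
By (6) and (7), the function $x\mapsto\sqrt{2F(x,w)}$ is 1-Lipschitz. The adaptation step satisfies
$$\|y_i^t-x_i^t\|_*\le\eta L,\qquad F(y_i^t,w)\le F(x_i^t,w)-\eta\langle g_i^t,w_i^t-w\rangle+\tfrac12\eta^2L^2. \tag{8}$$
This follows from (7), or from nonexpansiveness of the projection in the Euclidean version.

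Define the Jensen gap of the combination step and its mean:
$$J_i^t=\sum_jb_{i,j}^t\psi^*(y_j^t)-\psi^*(x_i^{t+1})\ge0,\qquad\delta_t=\sum_i\pi_i\mathbb EJ_i^t.$$
Since $F(\cdot,w)-\psi^*$ is affine, the same gap appears for every reference point:
$$\sum_jb_{i,j}^tF(y_j^t,w)=F(x_i^{t+1},w)+J_i^t\qquad\text{for all }w\in\Omega. \tag{9}$$

Put
$$v_t=\sum_i\pi_i\mathbb EF(x_i^t,w^*),\qquad r_t=\sum_i\pi_i\mathbb E[f_i(w_i^t)-f_i(w^*)].$$
By (9), unbiasedness and $\pi A=\pi$, we have $v_{t+1}+\delta_t=\sum_j\pi_j\mathbb EF(y_j^t,w^*)$. Then (8) and convexity give
$$\eta r_t\le v_t-v_{t+1}-\delta_t+\tfrac12\eta^2L^2. \tag{10}$$
The same identity and Minkowski's inequality give $\sqrt{2(v_{t+1}+\delta_t)}\le\sqrt{2v_t}+\eta L$. Thus $\sqrt{2v_t}\le\sqrt2R+\eta Lt$, and both $v_t$ and $\delta_t$ grow at most polynomially.

#### A.2 Agreement in distribution

For a family $h=(h_1,\dots,h_n)$ of deterministic Lipschitz functions on $\Omega$, define
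$$\Lambda_t(h)=\sum_i\pi_i\mathbb Eh_i(w_i^t),\qquad|h|=\Big(\sum_i\pi_i\operatorname{Lip}(h_i)^2\Big)^{1/2}.$$
Call $h$ *centered* if $\sum_i\pi_ih_i\equiv0$. For centered $h$, subtracting $h_i(w^*)$ and using Cauchy–Schwarz and (6) gives
$$|\Lambda_t(h)|\le|h|\sqrt{2v_t}\le|h|(\sqrt2R+\eta Lt). \tag{11}$$
For a stochastic matrix $M$ with $\pi M=\pi$, put $(M^\dagger h)_j=\pi_j^{-1}\sum_i\pi_iM_{i,j}h_i$. This operation preserves centered families, and $(MN)^\dagger=N^\dagger M^\dagger$.

The key lemma says that the distributions of the iterates evolve by $A$, up to an error controlled by the dissipation.

**Lemma 8.** *For $0\le s\le t$ and every family $h$,*
$$\big|\Lambda_t(h)-\Lambda_{t-s}\big((A^s)^\dagger h\big)\big|\le|h|\Bigg(\sqrt{2\sum_{u=t-s}^{t-1}\delta_u}+\eta Ls\Bigg).$$

**Proof:** Given the entire run, draw a backward path of nodes. First draw $I_t\sim\pi$. Then, for $u=t-1,\dots,0$, draw $I_u$ from row $I_{u+1}$ of $B_u$. By the tower property,
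$$\Pr(I_t=i,\ I_u=j\mid\mathcal F_u)=\pi_i\,\mathbb E[(B_{t-1}\cdots B_u)_{i,j}\mid\mathcal F_u]=\pi_i(A^{t-u})_{i,j}. \tag{12}$$
In particular, $I_u$ has law $\pi$ and is independent of $\mathcal F_u$.

Let $W=w_{I_t}^t$ and $q_u=\mathbb EF(x_{I_u}^u,W)$, so that $q_t=0$. Condition on the run and on $I_t,\dots,I_{u+1}$. This fixes $W$, so (9) applies with $w=W$ and yields
$$\mathbb EF(y_{I_u}^u,W)=q_{u+1}+\mathbb EJ_{I_{u+1}}^u=q_{u+1}+\delta_u.$$
The last equality holds because $J^u$ is $\mathcal F_{u+1}$-measurable, while $I_{u+1}\sim\pi$ is independent of $\mathcal F_{u+1}$.

The Lipschitz property of $\sqrt{2F}$, (8) and Minkowski's inequality now give
$$\sqrt{2q_u}\le\sqrt{2q_{u+1}+2\delta_u}+\eta L.$$
For $a,b,e\ge0$ we have $\sqrt{(a+b)^2+e}\le\sqrt{a^2+e}+b$. Backward induction therefore shows that
$$\sqrt{2q_{t-s}}\le\sqrt{2\sum_{u=t-s}^{t-1}\delta_u}+\eta Ls.$$

Finally, $\Lambda_t(h)=\mathbb Eh_{I_t}(W)$, and (12) gives $\Lambda_{t-s}((A^s)^\dagger h)=\mathbb Eh_{I_t}(w_{I_{t-s}}^{t-s})$. By Cauchy–Schwarz and (6), these differ by at most $|h|\sqrt{2q_{t-s}}$. ∎

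**Lemma 9.** *Let $h^0_i=f_i-f$. If $M$ is stochastic, $\pi M=\pi$ and $\|M\|_o\le2^{-m}$, then $|M^\dagger h^0|\le2L\,2^{-m/2}$.*

**Proof:** We have $(M^\dagger h^0)_j=\sum_i(\pi_iM_{i,j}/\pi_j-\pi_i)f_i$. The coefficients form a difference of two probability vectors, so their $\ell_1$ norm $\beta_j$ is at most 2. Since $\pi$ is a convex combination of the rows of $M$,
$$\sum_j\pi_j\beta_j=\sum_i\pi_i\|M_{i,\cdot}-\pi\|_1\le2\cdot2^{-m}.$$
Hence $|M^\dagger h^0|^2\le L^2\sum_j\pi_j\beta_j^2\le4L^22^{-m}$. ∎

#### A.3 Completing the proof

Let $\rho=1-1/T$. For a sequence $(a_t)$, write $\overline a=(1-\rho)\sum_{t\ge0}\rho^ta_t$. Put
$$K=\frac1\tau\sum_{s=1}^\tau A^s,\qquad\Gamma=\eta L\tau+\sqrt{2\tau\overline\delta}+R\sqrt{2\tau/T}.$$

Fix a centered family $h$ and $1\le s\le\tau$. Then
$$\overline{\Lambda(h)}-\rho^s\,\overline{\Lambda((A^s)^\dagger h)}=(1-\rho)\sum_{t<s}\rho^t\Lambda_t(h)+(1-\rho)\sum_{t\ge s}\rho^t\big[\Lambda_t(h)-\Lambda_{t-s}((A^s)^\dagger h)\big].$$
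Bound the first sum by (11), noting that its total weight is at most $\min\{1,\tau/T\}\le\sqrt{\tau/T}$. Bound the second by Lemma 8 and Jensen's inequality, using
$$(1-\rho)\sum_{t\ge s}\rho^t\sum_{u=t-s}^{t-1}\delta_u\le\tau\overline\delta.$$
The terms containing $\eta L$ contribute at most $|h|\eta L\tau$ in total. The whole expression is therefore at most $|h|\Gamma$ in absolute value.

Multiply by $\rho^{-s}$, average over $s$, and divide by $\frac1\tau\sum_s\rho^{-s}\ge1$. This gives
$$\big|\overline{\Lambda(h)}\big|\le\big|\overline{\Lambda(K^\dagger h)}\big|+|h|\Gamma.$$
Apply this successively to $(K^m)^\dagger h^0$ for $m=0,1,\dots$. Since $\|K^m\|_o\le2^{-m}$, Lemma 9 and (11) show that the remainder tends to zero. Thus
$$\big|\overline{\Lambda(h^0)}\big|\le2L\Gamma\sum_{m\ge0}2^{-m/2}\le7L\Gamma.$$

Let $\varepsilon_t=\sum_i\pi_i\mathbb E[f(w_i^t)-f(w^*)]=r_t-\Lambda_t(h^0)$. Since $v_t\ge0$, the discounted average of $v_t-v_{t+1}$ is at most $v_0/T$. So (10) gives
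$$\overline\varepsilon\le\frac{R^2}{\eta T}+\frac{\eta L^2}2-\frac{\overline\delta}\eta+7L\Gamma. \tag{13}$$
Use $7L\sqrt{2\tau a}\le a/\eta+\frac{49}2\eta L^2\tau$ with $a=\overline\delta$ and with $a=R^2/T$. The dissipation cancels, leaving
$$\overline\varepsilon\le\frac{2R^2}{\eta T}+57\eta L^2\tau. \tag{14}$$
Since $\varepsilon_t\ge0$ and $\rho^t\ge1/e$ for $t<T$, we have $\frac1T\sum_{t<T}\varepsilon_t\le e\,\overline\varepsilon$. Convexity of $f$ now gives (4). ∎

#### A.4 Delivering the answer to every node

Apply $\tau$ sampled combination steps to the outputs, and let each node average the $\tau$ vectors it obtains. By convexity and unbiasedness, the vector $a$ of expected errors is replaced by one that is at most $Ka$ entrywise. After $m$ repetitions, every entry is at most $\pi a+2^{-m}\max_ia_i$.

With a common deterministic start, $\|w_i^t-w^*\|\le\sqrt2R+\eta Lt$. For the step size of Theorem 1 and $T\ge\tau$, this gives $\max_ia_i\le2RL\sqrt{T/\tau}$. Taking $m=\lceil\log_2(T/\tau)\rceil$ proves the claim made after Theorem 1.

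### B Proof of Theorem 2

#### B.1 Upper bound

Let $a_i\ge0$ be the discounted average of $\mathbb E[f(w_i^t)-f(w^*)]$, so that $\pi a=\overline\varepsilon$. Fix $1\le s\le\tau$.

For $t\ge s$, the point $w_i^t$ lies within $\eta Ls$ of $\sum_j(B_{t-1}\cdots B_{t-s})_{i,j}w_j^{t-s}$. Convexity and unbiasedness give
$$\mathbb Ef(w_i^t)\le\sum_j(A^s)_{i,j}\mathbb Ef(w_j^{t-s})+\eta L^2\tau.$$
For $t<s$, the error is at most $\sqrt2RL+\eta L^2\tau$. Summing over $t$ with the discount weights and averaging over $s$, we obtain
$$a\le Ka+b\mathbf1,\qquad b=\eta L^2\tau+RL\sqrt{2\tau/T}\le\frac{R^2}{\eta T}+\frac32\eta L^2\tau.$$
Since $\|K\|_o\le1/2$ and $a\ge0$, we have $(Ka)_i\le\pi a+\frac12\max_ja_j$. Therefore $\max_ia_i\le2(\overline\varepsilon+b)$. By (14) and the last step of Section A.3,
$$\mathrm{Err}(T,\eta)\le\frac{17R^2}{\eta T}+320\,\eta L^2\tau.$$
If $R^2/(\eta T)>RL$, then $\eta LT<R$, and the error is at most $L(\sqrt2R+\eta LT)\le3RL$. This proves the upper bound in (5).

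#### B.2 Lower bound

We use three instances with $\Omega=\mathbb R$ and $x^0=0$. In the first two, all nodes have the same function and the same iterates, whatever the sampler does.

**Instance 1.** Let $f_i(w)=\gamma|w-R|$ with $\gamma=\min\{L,R/(\eta T)\}$. Then $w_i^t=\eta\gamma t$ for $t<T$, so $\hat w_i\le R/2$. The error is at least $\frac12\min\{RL,R^2/(\eta T)\}$.

**Instance 2, for $\tau=1$.** Let $f_i(w)=L|w-p|$ with $p=\min\{R,\eta L/4\}$. The iterates alternate between $0$ and $\eta L$. Since $T\ge10$, we have $\hat w_i\ge0.45\,\eta L$, and the error is at least $\eta L^2/5$.

**Instance 3, for $\tau\ge2$.** Work modulo constant vectors, where $I-A$ is invertible by irreducibility. Put
$$Z=A(I-A)^{-1},\qquad\zeta=\|Z\|_o,\qquad S_k=\sum_{s=1}^kA^s=Z(I-A^k).$$
Then $\|S_k\|_o\le\min\{k,2\zeta\}$. Minimality of $\tau$ gives $2\zeta\ge\|S_{\tau-1}\|_o>(\tau-1)/2$. The identity $Z=\frac1\tau\sum_{k=1}^\tau S_k+ZK$ gives $\zeta\le(\tau+1)/2+\zeta/2$. Hence
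$$\tau/8\le\zeta\le2\tau.$$

Choose $\xi\in\mathbb R^n$ with $\operatorname{osc}(\xi)=1$, $\operatorname{osc}(Z\xi)=\zeta$ and $\pi\xi=0$. Then $|\xi_i|\le1$. Define
$$f_i(w)=\frac L2\Big(\xi_iw+\frac{|w|}{16}\Big),\qquad\text{so that}\qquad f(w)=\frac{L|w|}{32}.$$
The vector of expected subgradients is $\mathbb Eg^u=\frac L2(\xi+e^u)$, where $\operatorname{osc}(e^u)\le1/8$. Unbiasedness gives $\mathbb Ew^{t+1}=A(\mathbb Ew^t-\eta\mathbb Eg^t)$. Therefore
$$\mathbb E\hat w=-\frac{\eta L}{2T}\sum_{u=0}^{T-1}S_{T-1-u}(\xi+e^u).$$

For the part containing $\xi$, we have
$$\frac1T\sum_{k=0}^{T-1}S_k=Z-\frac1TZ(I+S_{T-1}).$$
The last term has norm at most $\zeta(1+2\zeta)/T\le\zeta/2$, because $T\ge10\tau$. For the other part, $\operatorname{osc}(S_ke^u)\le\zeta/4$. Thus
$$\operatorname{osc}(\mathbb E\hat w)\ge\frac{\eta L}2\Big(\zeta-\frac\zeta2-\frac\zeta4\Big)=\frac{\eta L\zeta}8.$$
Some node has $|\mathbb E\hat w_i|\ge\eta L\zeta/16$. Its expected error is at least $\eta L^2\zeta/512\ge\eta L^2\tau/4096$.

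Instance 1 together with Instance 2 or 3 proves the lower bound in (5). Minimizing over $\eta$ completes the proof. ∎

### C Proofs for Section 3.4

**Proof of Theorem 4.** Inequality (10) does not use optimality of $w^*$, so it holds with the comparator $w$ and the losses $f_i^t$. The proof of Lemma 8 applies with $A^s$ replaced by $A_{t-1}\cdots A_{t-s}$.

Fix $t$ and let $h_i^t=f_i^t-f^t$. Apply Lemma 8 successively between the times $t,\ t-\ell,\ t-2\ell,\dots$, ending with a shorter step to time 0. At time 0 all nodes agree, so $\Lambda_0$ vanishes on centered families. Put $\Delta_t=\sum_{\max\{0,t-\ell\}\le u<t}\delta_u$. Lemma 9 gives
$$|\Lambda_t(h^t)|\le\sum_{0\le m\le t/\ell}2L\,2^{-m/2}\big(\sqrt{2\Delta_{t-m\ell}}+\eta L\ell\big).$$
Let $S=\sum_{u<T}\delta_u$. Summing over $t<T$ and using Cauchy–Schwarz,
$$\sum_{t<T}|\Lambda_t(h^t)|\le7L\big(\sqrt{2\ell TS}+\eta L\ell T\big)\le\frac S\eta+\frac{63}2\eta L^2\ell T.$$
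Summing (10) gives $\sum_{t<T}r_t\le F(x^0,w)/\eta-S/\eta+\eta L^2T/2$. The regret equals $\sum_{t<T}(r_t-\Lambda_t(h^t))$, so adding the two bounds proves the theorem. ∎

**Proof of Corollary 5.** We use the restart scheme of Hazan and Kale [2014]. Lipschitz continuity and the growth condition give $f-f(w^*)\le\epsilon_0:=2L^2/\mu$ on $\Omega$.

Suppose stage $k$ starts with $\pi$-averaged expected error at most $\epsilon_k=2^{-k}\epsilon_0$. Then Theorem 1 applies with $R^2=\epsilon_k/\mu$, since it does not require the initial vectors to agree. After $\lceil124^2L^2\tau/(\mu\epsilon_k)\rceil$ rounds the error is at most $\epsilon_k/2$. Summing over the stages with $\epsilon_k>\epsilon$ proves the claim. ∎

### D Proofs for Section 4

**Proof of Proposition 6(a).** The standard order is Algorithm 1 with the subgradient evaluated at $\tilde w_i^t=P(y_i^{t-1})$, where $y^{-1}=x^0$. Its output is the average of the $\tilde w_i^t$.

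For $t\ge1$, use (9) in round $t-1$ with $w=w_i^t$. Together with (6), this gives $J_i^{t-1}\ge\frac\alpha2\|\tilde w_i^t-w_i^t\|^2$. The discounted average of $\sum_i\pi_i\mathbb E\|\tilde w_i^t-w_i^t\|$ is therefore at most $\sqrt{2\overline\delta/\alpha}$. Moreover,
$$\langle g_i^t,w_i^t-w^*\rangle\ge f_i(w_i^t)-f_i(w^*)-2L\|\tilde w_i^t-w_i^t\|,$$
and $f(\tilde w_i^t)\le f(w_i^t)+L\|\tilde w_i^t-w_i^t\|$.

Section A.2 is unaffected by the change. Thus (13) holds for the errors at $\tilde w_i^t$ with the additional term $3L\sqrt{2\overline\delta/\alpha}$. The terms containing $\overline\delta$ sum to at most $\frac12\eta L^2(7\sqrt\tau+3/\sqrt\alpha)^2$, and the proof concludes as in Section A.3. ∎

The last two proofs share an instance, started at 0, with a fixed choice of subgradient at the kink:
$$f(w)=\max\{3w,-w\},\qquad f_1(w)=f(w)+3w,\qquad f_2(w)=f(w)-3w.$$
Here $L=6$, and general $L$ follows by scaling. At any two points, the difference of the subgradients $\gamma_t=g_1^t-g_2^t$ lies in $[2,10]$. Let $D_t$ be the first node's iterate minus the second's, and let $M_t$ be the mean of the two iterates.

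**Proof of Proposition 6(b).** We have $D_{t+1}=\sigma_tD_t-\eta\gamma_t$, where $\sigma_t$ is a uniform sign independent of the past and of $\gamma_t$. Thus $\sigma_0\cdots\sigma_{t-1}D_t$ is a martingale whose increments have size between $2\eta$ and $10\eta$. Its second moment is at least $4\eta^2t$, and its fourth moment is at most $C\eta^4t^2$. Hölder's inequality gives $\mathbb E|D_t|\ge c\eta\sqrt t$.

Let $U_t=M_t+|D_t|/2$ be the larger iterate. If $U_t>0$, then $M_t$ decreases by at least $\eta$. Otherwise it increases by at most $\eta$. Hence $M_t\le\eta$ for all $t$. Also, $|U_{t+1}-U_t|\le8\eta$.

If $U_t>6\eta$, then $|D_t|>10\eta$. In that case $|D_t|$ has zero conditional drift, so $U_t$ has conditional drift at most $-\eta$. With $\lambda=1/(128\eta)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$\mathbb Ee^{\lambda U_{t+1}}\le\tfrac{255}{256}\,\mathbb Ee^{\lambda U_t}+e^{14/128}.$$
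It follows that $\mathbb EU_t\le C\eta$, and so $\mathbb EM_t\le C\eta-c\eta\sqrt t$.

Since $f(w)\ge-w$, the node-averaged error is at least $c\eta L^2\sqrt T$ for large $T$. Instance 1 of Section B.2 also applies to this order and gives error at least $\frac12\min\{RL,R^2/(\eta T)\}$. The larger of the two bounds is at least $cRLT^{-1/4}$. ∎

**Proof of Proposition 7.** Now $D_{t+1}=\beta_t(D_t-\eta\gamma_t)$, where $\beta_t=-2z$ with probability $1/(1+2z)$ and $\beta_t=1$ otherwise. Thus $\mathbb E\beta_t=0$ and
$$\theta:=\mathbb E|\beta_t|=\frac{4z}{1+2z}>1.$$
With $D_*=10\eta\theta/(\theta-1)$, we have
$$\mathbb E\big[|D_{t+1}|-D_*\mid\mathcal F_t\big]\ge\theta\,(|D_t|-D_*).$$
Choose $N$, depending only on $z$, with $2\eta N\ge D_*+\eta$. With positive probability the edge is absent during the first $N$ rounds, and then $|D_N|\ge2\eta N$. Conditioning on this event gives $\mathbb E|D_t|\ge c_z\eta\theta^t$ for $t\ge N$, where $c_z>0$ depends only on $z$.

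The sums $\Sigma_T=\sum_{t<T}D_t$ form a martingale, so $\mathbb E|D_{T-1}|\le\mathbb E|\Sigma_T|+\mathbb E|\Sigma_{T-1}|\le2\,\mathbb E|\Sigma_T|$. Since $f(w)\ge|w|$, the node-averaged error is at least $\mathbb E|\Sigma_T|/(2T)$. After scaling, this is at least $c'_z\eta L^2\theta^T/T$ for some $c'_z>0$.

If $\eta>R/(LT)$, this exceeds $RL/2$ for large $T$. If $\eta\le R/(LT)$, Instance 1 of Section B.2 gives error at least $RL/2$. ∎
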